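# Rate-optimal Monte Carlo subsampling for the signal-to-noise ratio in nonparametric time series regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed at $n$ equally spaced times in stationary noise whose memory may be short or long. We give a subsampling algorithm that reads $O(K)$ observations and consistently estimates the distribution of a signal-to-noise ratio (SNR) statistic, for every budget $K\to\infty$ with $K\le n$. Its confidence intervals have asymptotically exact coverage. For mixing noise and for linear long-memory noise, their length has the minimax order among all procedures with the same budget. The algorithm needs neither Gaussian innovations nor knowledge of the memory regime, and it remains valid for nonlinear long-memory noise with non-Gaussian limits. A data-driven budget attains the full-sample rate while reading the smallest possible order of observations. These results replace and strengthen the main theorem of Giordano and Coretto (2020), which we show to fail, as stated, for signals such as a sinusoid.

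## 1 Introduction

A signal-to-noise ratio compares the power of the systematic part of a record with that of its random part. The record considered here is

$$
Y_i=s(i/n)+\varepsilon_i,\qquad i=1,\dots,n,
$$

where $s$ is an unknown function on $[0,1]$ and $\{\varepsilon_i\}_{i\in\mathbb Z}$ is a centered stationary sequence. The two powers and their ratio in decibels are

$$
\theta=\int_0^1s^2(u)\,du,\qquad \sigma^2=\mathrm E\varepsilon_0^2,\qquad \mathrm{SNR}=c_0\log\frac{\theta}{\sigma^2},\qquad c_0=\frac{10}{\log 10}.
$$

Audio and electrophysiological records contain millions of points, and their noise is often of $1/f$ type. One therefore wants a confidence interval for the SNR that tolerates unknown memory and reads only part of the record.

The closest earlier work is Giordano and Coretto (2020), cited below as GC, with the numbering of its arXiv version. Building on Coretto and Giordano (2017), GC compute an SNR statistic on randomly placed blocks. Their Theorem 3 asserts that the resulting empirical distribution is consistent for mixing noise and for linear noise with memory parameter $\gamma\in(0,1]$. Gaussian innovations are required when $\gamma\le1/2$. The precision claimed for the interval is that of a sample variance based on $o(n^{2/5})$ points.

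A short block, however, measures the local power $s^2(u)$ rather than $\theta$. Proposition 1 shows that the asserted consistency fails for this reason, so the statistic has to be changed. Our main result, Theorem 3, proves consistency for a new statistic and a new subsampling distribution. It goes beyond the assertion in GC in three ways.

1. **Assumptions.** Gaussian innovations are never required. Hölder continuity of order above $1/2$ replaces two derivatives, and the result is uniform in the signal. Nonlinear long memory, which GC leave aside, is covered for functions of a Gaussian process.
2. **Rate.** In both noise classes of GC, the interval length has the optimal order for every budget. The lower bound, Theorem 2, applies even to procedures that choose sequentially which observations to read.
3. **Cost.** The smallest order of budget that gives full-sample accuracy can be found from the data (Corollary 1).

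| Noise | Length claimed in GC | Length obtained here | Observations read |
|---|---|---|---|
| mixing | $\gg n^{-1/5}$ | $n^{-1/2}$ | $O_p(n)$ |
| linear, $\gamma=1$ | $\gg n^{-1/5}$ | $n^{-1/2}\log n$ | $O_p(n/\log^2n)$ |
| linear, $1/2\le\gamma<1$ | $\gg n^{-1/5}$ | $n^{-\gamma/2}$ | $O_p(n^{\gamma})$ |
| linear, $\gamma<1/2$ | $\gg n^{-2\gamma/5}$ | $n^{-\gamma/2}$ | $O_p(n^{\gamma})$ |

Root-$n$ inference on quadratic functionals of a regression function is known for independent data (Doksum and Samarov, 1995) and under weak dependence (Heinrichs and Dette, 2021). Subsampling goes back to Politis and Romano (1994). It was extended to stationary long-memory series by Hall, Jing and Lahiri (1998), Zhang et al. (2013), Bai and Taqqu (2017), and Betken and Wendler (2018). In our problem the error of the statistic depends on the whole shape of the trend, which no single block contains.

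We borrow two ideas. First, our power estimates are incomplete $V$-statistics, and splitting their error into a Monte Carlo part and a full-sample part follows Blom (1976) and Janson (1984). Under long memory, Hamadou et al. (2026) let such a Monte Carlo part dominate, at the price of a slower rate. We estimate the distribution of both parts.

Second, we learn the unknown rate by comparing block lengths, as in Hall, Jing and Lahiri (1998) and Bertail, Politis and Romano (1999); see Bertail et al. (2004) for slowly varying factors. The two-scale method of Zhang et al. (2013, Section 3) excludes logarithmic factors. These occur in our model, so we use three scales.

Section 2 states the assumptions and Section 3 the algorithm. Section 4 treats the point estimator and its optimality, and Section 5 its distribution. Section 6 lists the limits of the results. Proofs are collected in the Appendix.

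## 2 Setup and assumptions

**A1.** *The signal belongs to a set $\mathcal S$ that is closed in the supremum norm and does not contain the zero function. For some $H<\infty$ and $\beta\in(1/2,1]$, every $s\in\mathcal S$ satisfies $|s(u)|\le H$ and $|s(u)-s(v)|\le H|u-v|^\beta$.*

**A2.** *The noise has mean zero and variance $\sigma^2>0$, and one of the following holds.*

- **(SRD)** *It is strictly stationary and $\alpha$-mixing. For some $\delta>0$, $\mathrm E|\varepsilon_0|^{4+2\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.*
- **(LRD)** *$\varepsilon_i=\sum_{j\ge0}\psi_ja_{i-j}$, where the $a_i$ are i.i.d. and centered, $\mathrm Ea_0^4<\infty$, and $\psi_j\sim C_1j^{-(1+\gamma)/2}$ with $C_1>0$ and $0<\gamma\le1$.*
- **(SUB)** *$\varepsilon_i=G(X_i)$ with $\mathrm E\varepsilon_0^4<\infty$. The sequence $\{X_i\}$ is stationary standard Gaussian, and $\mathrm{Cov}(X_0,X_j)\sim C_2j^{-\gamma}$ with $C_2>0$ and $0<\gamma<1$. In this case $\mathcal S$ contains no constant function.*

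SRD and LRD are exactly the noise classes of GC. Any nonzero twice continuously differentiable signal satisfies A1 with $\mathcal S=\{s\}$.

Put $\xi_{1,i}=\varepsilon_i$ and $\xi_{2,i}=\varepsilon_i^2-\sigma^2$. The mean of $k$ consecutive values of $\xi_\nu$ has variance $O(\lambda_\nu(k))$, with $\lambda_\nu$ as follows. Let $\phi_a(k)$ equal $k^{-a}$, $k^{-1}\log k$ or $k^{-1}$ according as $a<1$, $a=1$ or $a>1$. Under SUB, let $q_1$ and $q_2$ be the Hermite ranks of $G$ and $G^2-\sigma^2$, the zero function having rank $\infty$.

| Noise | $\lambda_1(k)$ | $\lambda_2(k)$ |
|---|---|---|
| SRD | $k^{-1}$ | $k^{-1}$ |
| LRD, $\gamma=1$ | $k^{-1}\log^2k$ | $k^{-1}$ |
| LRD, $\gamma<1$ | $k^{-\gamma}$ | $\phi_{2\gamma}(k)$ |
| SUB | $\phi_{q_1\gamma}(k)$ | the larger of $\phi_{q_2\gamma}$ and $\lambda_1^2$ |

Here "larger" means larger for all sufficiently large $k$. In every case

$$
\lambda_\nu(k)=k^{-p_\nu}(\log k)^{\kappa_\nu},\quad p_\nu>0,\qquad k^{-1}=O(\lambda_\nu(k)),\qquad\lambda_1^2=O(\lambda_2).\tag{1}
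$$

Let $\lambda$ be the larger of $\lambda_1$ and $\lambda_2$, and let $p=\min(p_1,p_2)$. Set $\chi_\nu=1$ if $\lambda_\nu=\lambda$, and $\chi_\nu=0$ otherwise. Under SRD and LRD, $\lambda=\lambda_1$. None of these quantities is known to the algorithm.

## 3 The smoothing-subsampling procedure

We first recall the procedure of GC. On the block of length $b$ starting at $t$, they compute

$$
\hat s(j/b)=\frac1{bh}\sum_{i=1}^b\mathcal K\Big(\frac{j-i}{bh}\Big)Y_{t+i-1}.
$$

The kernel is a continuous symmetric density with compact support. The data-driven bandwidth lies in $[c_1h_b,c_2h_b]$, where $h_b$ is deterministic and $b^{-1/5}\le h_b\to0$. Let $S(t,b,b_1)$ be the ratio, in decibels, of the block average of $\hat s^2$ to the sample variance of the first $b_1$ residuals. Their Theorem 3 asserts that

$$
\mathbb Q_n(y)=\frac1K\sum_{r=1}^K\mathbb I\big\{\tau^\circ_{b_1}\big(S(I_r,b,b_1)-S(1,n,m)\big)\le y\big\}
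$$

converges uniformly, in probability, to a distribution function. The $I_r$ are drawn uniformly without replacement. The sequences satisfy $K,b,b_1,\tau^\circ_{b_1}\to\infty$, $b=o(n)$, $b_1=o(b^{2/5})$, $m=o(n^{2/5})$ and $b_1=o(m)$.

**Proposition 1.** *Assume A2 and the conditions just listed. Let $s$ be continuous, and suppose that $\{u:s^2(u)=\theta\}$ has Lebesgue measure zero. Then, for every $y$,*

$$
\mathbb Q_n(y)\xrightarrow{p}\mathrm{Leb}\{u:s^2(u)<\theta\}\in(0,1).
$$

*Hence $\sup_y|\mathbb Q_n(y)-\mathbb Q(y)|\ge1/2-o_p(1)$ for every distribution function $\mathbb Q$.*

For $s(u)=\sin2\pi u$ in Gaussian white noise, the limit is identically $1/2$. The gap in the proof in GC is in the treatment of their term $S_3$. The average of the values $s^2(i/n)$ is close to $\theta$, but this does not make most of those values close to $\theta$.

Our procedure estimates the two powers from random pairs spread over the whole record. Blocks serve only to imitate the noise. Divide $\{1,\dots,n\}$ into consecutive cells with lengths between $\ell$ and $2\ell$, and let $\mathcal C(i)$ be the cell containing $i$. A *local mean at $i$* is the average of $g$ observations drawn uniformly, with replacement, from $\mathcal C(i)$. Every draw uses fresh randomness, independent of the data.

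---

**Algorithm 1.** *Input:* the record and integers $K,\ell,b,B,g$.

1. **Powers.** For $r=1,\dots,K$, draw $I_r$ uniformly from $\{1,\dots,n\}$ and $J_r$ uniformly from $\mathcal C(I_r)$. Put $U_r=Y_{I_r}Y_{J_r}$ and $V_r=(Y_{I_r}-Y_{J_r})^2/2$, with averages $\hat U$ and $\hat V$. Set
$$
\widehat{\mathrm{SNR}}=c_0\log\frac{\hat U}{\hat V},\qquad\hat\varsigma^2=\frac1K\sum_{r=1}^K\Big(\frac{U_r}{\hat U}-\frac{V_r}{\hat V}\Big)^2 .
$$

2. **Compressed signal.** For $j=1,\dots,b$, let $\hat s_j$ be a local mean at $\lceil jn/b\rceil$.

3. **Blocks.** For $r=1,\dots,B$, draw $T_r$ uniformly from $\{0,\dots,n-b\}$. Subtract one local mean at $T_r+1$ from $Y_{T_r+1},\dots,Y_{T_r+b}$, obtaining $e_{r,1},\dots,e_{r,b}$. With $b'=\lfloor b^{1/2}\rfloor$ and $b''=\lfloor b^{1/4}\rfloor$, compute for $k\in\{b,b',b''\}$
$$
\hat A_{1,r}(k)=\frac1k\sum_{j=1}^ke_{r,j},\qquad\hat A_{2,r}(k)=\frac1k\sum_{j=1}^ke_{r,j}^2-\hat V,\qquad\hat W_r=\frac1b\sum_{j=1}^b\hat s_je_{r,j}.
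$$

4. **Change of scale.** For the same three values of $k$, set
$$
\hat m_1(k)=\frac1B\sum_r|\hat A_{1,r}(k)|+\sqrt{\frac{\hat V}{k}},\qquad
\hat m_2(k)=\frac1B\sum_r|\hat A_{2,r}(k)|+\frac{\hat V}{\sqrt k}+\hat m_1(k)^2 .
$$
Let $D_\nu=\log\{\hat m_\nu(b)/\hat m_\nu(b')\}$, $D'_\nu=\log\{\hat m_\nu(b')/\hat m_\nu(b'')\}$ and $x_n=\log n/\log b$. Define
$$
\log\hat\rho_\nu=4(x_n-1)(D_\nu-D'_\nu)+(2D'_\nu-D_\nu)\log_2x_n .
$$

5. **Distribution.** With $\Phi$ the standard normal distribution function, set
$$
R_r=\frac{2\hat\rho_1\hat W_r}{\hat U}-\frac{\hat\rho_2\hat A_{2,r}(b)}{\hat V},\qquad
\hat{\mathbb Q}(y)=\frac1B\sum_{r=1}^B\Phi\Big(\frac{y/c_0-R_r}{\hat\varsigma/\sqrt K}\Big).
$$

*Output:* $\widehat{\mathrm{SNR}}$ and $\hat{\mathbb Q}$. If either is undefined, return $0$ and $\Phi$.

---

Step 2 shrinks the whole signal to the length of one block, so that $\hat W_r$ is a small copy of the cross term $n^{-1}\sum_is(i/n)\varepsilon_i$. Step 4 carries the copies from length $b$ to length $n$. The terms added to the averages in that step keep the logarithms stable when a long-run variance vanishes.

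**A3.** *As $n\to\infty$, we have $K\to\infty$, $K\le n$, $B\to\infty$, and*

$$
\sqrt n\log n=o(\ell),\quad\ell=o(n^{1-1/(4\beta)}),\quad b=o(g),\quad(b+B)g\le K,\quad\log K=O(\log b).
$$

Under A3 the algorithm eventually reads at most $4K$ observations, and it uses $O(K)$ operations. The following choice is admissible for every $\beta$ and every noise:

$$
\ell=\lceil\sqrt n\log^2n\rceil,\qquad b=B=\lfloor K^{1/4}\rfloor,\qquad g=b^2.\tag{2}
$$

## 4 Optimal estimation of the SNR

Probabilities refer jointly to the noise and the random draws. Define

$$
\tau_n=\{K^{-1}+\lambda(n)\}^{-1/2},\qquad\omega_n=\tau_n^2\lambda(n)\in(0,1).
$$

Let $Z_\nu(u)$ be the limit of $k^{-1}\lambda_\nu(k)^{-1/2}\sum_{i=1}^{\lfloor ku\rfloor}\xi_{\nu,i}$. By Lemma 1 in the Appendix, it is a multiple of a Brownian motion or of a Hermite process. Put

$$
L_s=\frac{2\chi_1}{\theta}\int_0^1s\,dZ_1-\frac{\chi_2}{\sigma^2}Z_2(1).
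$$

Let $\upsilon$ be uniform on $[0,1]$, and let $\varepsilon',\varepsilon''$ be copies of $\varepsilon_0$, all three independent. With $Y'=s(\upsilon)+\varepsilon'$ and $Y''=s(\upsilon)+\varepsilon''$, put

$$
\varsigma_s^2=\mathrm{Var}\Big\{\frac{Y'Y''}{\theta}-\frac{(Y'-Y'')^2}{2\sigma^2}\Big\}.\tag{3}
$$

**Theorem 1.** *Assume A1–A3. Then $\widehat{\mathrm{SNR}}-\mathrm{SNR}=O_p(\tau_n^{-1})$ uniformly over $\mathcal S$. If $\omega_n\to\omega$, then*

$$
\frac{\tau_n}{c_0}(\widehat{\mathrm{SNR}}-\mathrm{SNR})\xrightarrow{d}\sqrt{1-\omega}\,\varsigma_s\,\zeta+\sqrt\omega\,L_s,\tag{4}
$$

*where $\zeta$ is standard normal and independent of $L_s$. The limit has a continuous distribution function.*

Under SRD and LRD the limit is normal for every $\gamma$, because the Rosenblatt fluctuation of the noise power is negligible. Under SUB it may be non-Gaussian.

We now turn to the lower bound. An *$N$-query procedure* reads at most $N$ of the $Y_i$. It may be randomized, it may choose each index in the light of the values already read, and it may know the law of the noise. Spectral densities are normalized by $\mathrm E\varepsilon_0\varepsilon_j=(2\pi)^{-1}\int_{-\pi}^\pi e^{\mathrm ijz}f(z)\,dz$.

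**Theorem 2.** *Let the noise be Gaussian and satisfy SRD or LRD. Suppose that, for some $c>0$,*

$$
f(z)\ge c\,|z|^{-1}\lambda(2\pi/|z|),\qquad0<|z|\le\pi .\tag{5}
$$

*Let $s_0\ne0$ be Lipschitz, $\mathcal S_0=\{as_0:1\le a\le2\}$ and $\eta\in(0,1)$. There is $c_\eta>0$ such that the following hold for all $n\ge2$ and $1\le N\le n$, with $\Delta=c_\eta\{N^{-1}+\lambda(n)\}^{1/2}$.*

*(i) Every $N$-query estimator $T$ satisfies $\sup_{s\in\mathcal S_0}P_s(|T-\mathrm{SNR}|\ge\Delta)\ge(1-\eta)/2$.*

*(ii) Every $N$-query interval with coverage at least $1-\alpha$ on $\mathcal S_0$ has length at least $2\Delta$ with $P_{s_0}$-probability at least $1-2\alpha-\eta$.*

**Remark 1.** Each regime of GC contains a noise satisfying (5). For SRD take white noise. For $\gamma<1$ take ARFIMA$(0,(1-\gamma)/2,0)$, where $f(z)=|2\sin(z/2)|^{\gamma-1}$. For $\gamma=1$ take $\psi_j=1/(j+1)$, where $f(z)=\log^2|2\sin(z/2)|+(\pi-|z|)^2/4$. Thus $\tau_n^{-1}$ is the minimax rate in each regime and for each budget. At $\gamma=1$ the effective sample size is $n/\log^2n$, rather than the $n/\log n$ used in GC.

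## 5 Monte Carlo approximation of the sampling distribution

The function $\hat{\mathbb Q}$ is continuous and strictly increasing. For $\alpha\in(0,1)$ define

$$
\mathrm{CI}=\big[\widehat{\mathrm{SNR}}-\hat{\mathbb Q}^{-1}(1-\alpha/2),\ \widehat{\mathrm{SNR}}-\hat{\mathbb Q}^{-1}(\alpha/2)\big].
$$

**Theorem 3.** *Assume A1–A3. Then*

$$
\sup_{s\in\mathcal S}\ \mathrm E_s\sup_{y\in\mathbb R}\Big|\hat{\mathbb Q}(y)-P_s\big(\widehat{\mathrm{SNR}}-\mathrm{SNR}\le y\big)\Big|\longrightarrow0 .
$$

*Moreover, uniformly over $s\in\mathcal S$,*

$$
P_s(\mathrm{SNR}\in\mathrm{CI})\to1-\alpha,\qquad\mathrm{length}(\mathrm{CI})=O_p\big(K^{-1/2}+\lambda(n)^{1/2}\big).
$$

**Remark 2.** No relation between $K$ and the memory is imposed, and $K$ may diverge arbitrarily slowly. Long-run variances may be zero. No second-order condition on $\psi_j$ is needed. By Theorem 2, the order of the length cannot be improved in the classes SRD and LRD.

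Raising $K$ beyond $1/\lambda(n)$ no longer improves the rate. This threshold is unknown, but a run of the algorithm supplies the estimate

$$
\hat\lambda=\hat\rho_1^2\,\hat m_1(b)^2/\hat V+\hat\rho_2^2\,\hat m_2(b)^2/\hat V^2 .
$$

Using the tuning (2), make three runs.

1. Run Algorithm 1 with $K=\lceil\exp\sqrt{\log n}\rceil$. Put $\hat p=-\log\hat\lambda/\log n$ and $\hat M=\lceil2/\hat p\rceil$, with $\hat M=1$ if $\hat p\le0$.
2. Run it with $K=\lfloor n^{1/\hat M}\rfloor$. Keep the $R_r$ and the new $\hat\lambda$.
3. Run Step 1 alone with $\hat K=\min(n,\lceil1/\hat\lambda\rceil)$. Report its $\widehat{\mathrm{SNR}}$. Form $\hat{\mathbb Q}$ from its $\hat\varsigma/\sqrt{\hat K}$ and the $R_r$ of the second run.

**Corollary 1.** *Assume A1 and A2. The consistency and coverage statements of Theorem 3 hold for the three-run procedure. Uniformly over $\mathcal S$, it reads $O_p(1/\lambda(n))$ observations and its interval has length $O_p(\lambda(n)^{1/2})$.*

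Under SRD and LRD both orders are optimal. Theorem 2 with $N=n$ shows that reading the whole record cannot improve the order of the length. With $N=o(1/\lambda(n))$ it shows that fewer readings cannot achieve that length.

## 6 Conclusions and final remarks

The distribution of an SNR statistic can be estimated under unknown memory without any loss of rate. For linear noise with $\gamma<1$, about $n^\gamma$ observations, chosen without knowing $\gamma$, give the same rate as the entire record.

The guarantees are uniform in the signal but pointwise in the law of the noise. Optimality concerns rates rather than constants, and is not claimed under SUB. Step 4 relies on the form (1) and does not cover arbitrary slowly varying factors. The results are asymptotic, and no numerical study is reported. In applications, the cells must be short relative to the time scale on which the signal changes.

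## Appendix

The letter $C$ denotes constants that do not depend on $n$ or on $s\in\mathcal S$. We begin with the properties of the noise.

**Lemma 1.** *Assume A2 and let $\nu\in\{1,2\}$.*

*(a) For all $t$, all $k\ge2$ and all real $w_j$,*

$$
\mathrm E\Big(\frac1k\sum_{j=1}^kw_j\xi_{\nu,t+j}\Big)^2\le C\lambda_\nu(k)\max_jw_j^2 .
$$

*(b) The finite-dimensional distributions of $k^{-1}\lambda_\nu(k)^{-1/2}\sum_{i=1}^{\lfloor ku\rfloor}\xi_{\nu,i}$, $u\ge0$, converge to those of a multiple $Z_\nu$ of a Brownian motion or Hermite process. If $\lambda_1=\lambda_2$, the convergence is joint. The limit is then a bivariate Brownian motion or a pair of multiples of one process.*

*(c) $\mathrm E|Z_1(1)|>0$ unless $\lambda_1=1/k$. Likewise $\mathrm E|Z_2(1)|>0$ unless $\lambda_2=1/k$ or $\lambda_2=\lambda_1^2$.*

*(d) Let functions $w^{(k)}$ converge uniformly on $[0,1]$ to a continuous $w$. Jointly for finitely many integers $m\ge0$, and jointly in $\nu$ if $\lambda_1=\lambda_2$,*

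$$
\frac{1}{k\sqrt{\lambda_\nu(k)}}\sum_{j=1}^kw^{(k)}(j/k)\,\xi_{\nu,mk+j}\xrightarrow{d}\int_0^1w(u)\,dZ_\nu(m+u).
$$

*The weights may depend on $\nu$. The limit is a stationary ergodic sequence in $m$.*

*(e) If A1 holds and $\lambda\ne1/k$, then $L_s$ has a density for every $s\in\mathcal S$.*

*Proof.* For (a) it suffices to show that $\sum_{|j|<k}|\mathrm{Cov}(\xi_{\nu,0},\xi_{\nu,j})|\le Ck\lambda_\nu(k)$. We check this, together with (b) and (c), in each class.

*SRD.* Both $\xi_\nu$ have $2+\delta$ moments, so Davydov's inequality makes their covariances absolutely summable. Ibragimov's (1962) central limit theorem holds under exactly these moment and mixing conditions. Applied to linear combinations, it gives a possibly degenerate bivariate normal limit for each increment. Increments over disjoint intervals are asymptotically independent: deleting $\lfloor\sqrt k\rfloor$ terms between them is negligible in $L^2$, and $\alpha(\lfloor\sqrt k\rfloor)\to0$.

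*LRD, $\nu=1$.* Take $\mathrm Ea_0^2=1$ and write $r(j)=\sum_i\psi_i\psi_{i+j}$. If $\gamma<1$, then $r(j)\sim cj^{-\gamma}$ with $c>0$. If $\gamma=1$, then $r(j)\sim C_1^2j^{-1}\log j$, because $\sum_{i\ge1}\{i(i+j)\}^{-1}=j^{-1}\sum_{i\le j}i^{-1}$. This proves (a). It also shows that $\mathrm{Var}(\sum_{i\le k}\varepsilon_i)/\{k^2\lambda_1(k)\}$ has a positive limit.

By polarization, the covariances in (b) converge to those of a multiple of fractional Brownian motion with index $1-\gamma/2$. A fixed linear combination of the normalized sums is linear in the $a_i$. Its largest coefficient is at most

$$
Ck^{-1}\lambda_1(k)^{-1/2}\sum_{j=1}^{Ck}j^{-(1+\gamma)/2}=O(k^{-1/2}).
$$

Lindeberg's theorem gives (b).

*LRD, $\nu=2$.* We have

$$
\mathrm{Cov}(\varepsilon_0^2,\varepsilon_j^2)=2r(j)^2+(\mathrm Ea_0^4-3)\sum_i\psi_i^2\psi_{i+j}^2 .
$$

The last term is summable in $j$, which gives (a). For $\gamma<1/2$, (b) is the convergence of the centered squares to a Rosenblatt process, which holds under $\mathrm Ea_0^4<\infty$ (Surgailis, 1982; Avram and Taqqu, 1987).

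For $\gamma\ge1/2$, the displayed formula shows that the covariances in (b) converge to those of a multiple of Brownian motion. The multiple is nonzero when $\gamma=1/2$. We use the following central limit theorem (de Jong, 1987; Bhansali, Giraitis and Kokoszka, 2007). Consider centered quadratic forms in centered i.i.d. variables with four moments. If their symmetric matrices have bounded Frobenius norms and operator norms tending to zero, and their variances tend to $v$, then the forms converge to $N(0,v)$. Infinite matrices are covered by truncation.

A fixed linear combination of our normalized sums is such a form, with matrix

$$
k^{-1}\lambda_2(k)^{-1/2}\,\Psi^\top\mathrm{diag}(w)\Psi .
$$

Here $w$ is bounded, $\Psi=(\psi_{i-j})$ has $O(k)$ rows, and $\Psi\Psi^\top=(r(i-j))$. The squared Frobenius norm is at most $Ck^{-1}\lambda_2(k)^{-1}\sum_{|j|\le Ck}r(j)^2=O(1)$. The operator norm is at most $C\lambda_1(k)/\sqrt{\lambda_2(k)}$, which tends to zero for $\gamma\ge1/2$. This proves (b).

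*SUB.* A centered function $F$ of Hermite rank $q$ satisfies

$$
|\mathrm{Cov}(F(X_0),F(X_j))|\le\mathrm EF(X_0)^2\,|\mathrm{Cov}(X_0,X_j)|^q,
$$

which gives (a). With normalization $k\,\phi_{q\gamma}(k)^{1/2}$, its partial sums converge to a nonzero multiple of a Hermite process of order $q$ if $q\gamma<1$ (Dobrushin and Major, 1979; Taqqu, 1979). They converge to a multiple of Brownian motion if $q\gamma\ge1$, and the multiple is nonzero if $q\gamma=1$ (Breuer and Major, 1983). If $\phi_{q_2\gamma}=o(\lambda_2)$, then $Z_2=0$.

If $\lambda_1=\lambda_2$, there are two possibilities. When both $q_\nu\gamma>1$, the joint limit is a bivariate Brownian motion (Bai and Taqqu, 2013, Theorem 3.1). Otherwise $q_1=q_2\le1/\gamma$. The covariance bound then makes higher Hermite terms negligible, so $Z_1$ and $Z_2$ are nonzero multiples of one process.

*(d)* For step functions the convergence is (b). By (a) and Fatou's lemma, both sides have $L^2$ norm at most $C$ times the supremum norm of the weight. Uniform approximation by step functions therefore defines the integral and proves the convergence. For Brownian limits the sequence is i.i.d. A Hermite process is a multiple Wiener–Itô integral of a moving-average kernel. In that case the sequence is a shift-equivariant function of the i.i.d. unit pieces of the driving Brownian motion, and so it is ergodic.

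*(e)* By the above, $L_s=\int(as-a')\,dZ$ for one Brownian motion or Hermite process $Z$, with $(a,a')\ne(0,0)$. Under LRD $a'=0$, and under SUB $s$ is not constant. Thus $w=as-a'$ is not zero. The variance of $L_s$ is a positive multiple of $\int w^2$ or of $\iint w(u)w(v)|u-v|^{-p}\,du\,dv$ with $p<1$. The latter is a positive multiple of $\int|\hat w(z)|^2|z|^{p-1}dz$, where $\hat w$ is the Fourier transform. Hence $L_s$ is a nonzero element of a fixed Wiener chaos, and such a variable has a density (Shigekawa, 1980). ∎

In all three classes the noise is ergodic, being mixing or a function of an i.i.d. sequence.

**Proof of Proposition 1.** Put $v=bh_b\ge b^{4/5}$. Split $\hat s(j/b)$ into its noise part and its signal part.

For all admissible $h$, the noise part involves the same $O(v)$ consecutive indices. Cut them into groups of length $\lfloor\sqrt v\rfloor$ and one shorter group. Within a group the kernel varies by $o(1)$, uniformly in $h$. By Lemma 1(a), the supremum over $h$ of the absolute noise part has $L^2$ norm at most

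$$
C\lambda_1(\lfloor\sqrt v\rfloor)^{1/2}+Cv^{-1/2}+o(1)=o(1),
$$

uniformly in $j$ and $t$.

Since $v=o(n)$, the signal part equals $s((t+j-1)/n)M_j(h)+o(1)$, where $M_j(h)$ is the sum of the kernel weights. These sums are bounded. Uniformly in $h$, they tend to $1$ for $Cv\le j\le b-Cv$. They tend to $1/2$ for $j\le b_1$, because $b_1=o(v)$.

It follows that the block average of $\hat s^2$ is $s^2(t/n)+o_p(1)$. The first $b_1$ residuals equal $\varepsilon_{t+j-1}+s(t/n)/2$ up to $o(1)$ in $L^2$, so their sample variance is $\sigma^2+o_p(1)$. Both statements are uniform in $t$. The same expansions for the whole record give $S(1,n,m)\xrightarrow{p}\mathrm{SNR}$.

Fix $\eta>0$. As $\tau^\circ_{b_1}\to\infty$, the indicator in $\mathbb Q_n(y)$ for the block at $t$ equals $\mathbb I\{s^2(t/n)<\theta\}$ with probability tending to one. This is uniform over $t$ with $|s^2(t/n)-\theta|\ge\eta$. The limiting proportion of other $t$ tends to zero with $\eta$. Hence

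$$
\mathrm E\Big|\mathbb Q_n(y)-\frac1K\sum_r\mathbb I\{s^2(I_r/n)<\theta\}\Big|\to0 .
$$

The last average has variance at most $1/(4K)$, and its mean tends to $\mathrm{Leb}\{s^2<\theta\}$. This number is in $(0,1)$ because $s^2$ is continuous and nonconstant with mean $\theta$. Taking $y$ large and positive, or large and negative, gives the final claim. ∎

**Conventions.** By the Arzelà–Ascoli theorem $\mathcal S$ is compact. To prove a statement uniformly over $\mathcal S$, it is therefore enough to let $s$ depend on $n$ and converge uniformly, along a subsequence, to some $s_\infty\in\mathcal S$. Lemmas 2–6 are stated in this setting, under A1–A3. We write $L=L_{s_\infty}$ and $\varsigma=\varsigma_{s_\infty}$, and $\mathrm E^*$ for expectation given the data. Define

$$
A_\nu(t,k)=\frac1k\sum_{j=1}^k\xi_{\nu,t+j},\qquad W(t,k)=\frac1k\sum_{j=1}^ks(j/k)\,\varepsilon_{t+j},
$$

$$
\mathcal L(t,k)=\lambda(k)^{-1/2}\Big\{\frac{2\chi_1W(t,k)}{\theta}-\frac{\chi_2A_2(t,k)}{\sigma^2}\Big\}.
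$$

Put $d_n=(\ell/n)^\beta$. By A3, $b\to\infty$ and eventually $b\le\sqrt n$. The explicit forms of $\lambda_1$ then give

$$
d_n^2=o(n^{-1/2}),\qquad d_n^2=o(1/b),\qquad\lambda_1(\ell)=o\big(\lambda_1(n)^{1/2}\big),\qquad\lambda_1(\ell)=o(\lambda_1(b)).\tag{6}
$$

**Lemma 2.** *With remainders of order $O_p(\lambda_1(\ell))+o_p(n^{-1/2})$,*

$$
\mathrm E^*U_1=\theta+2W(0,n)+\text{remainder},\qquad\mathrm E^*V_1=\sigma^2+A_2(0,n)+\text{remainder}.
$$

*Proof.* Use the inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$. Let $\Pi$ be the orthogonal projection that replaces each entry by its cell average. The pair $(I_1,J_1)$ is exchangeable, so $\mathrm E^*U_1=\|\Pi Y\|^2$ and $\mathrm E^*V_1=\|Y\|^2-\|\Pi Y\|^2$. Write $\mathbf s=(s(i/n))_i$ and $\mathbf d=\mathbf s-\Pi\mathbf s$. Expanding gives

$$
\mathrm E^*U_1=\|\mathbf s\|^2+2\langle\mathbf s,\varepsilon\rangle+\mathcal E,\qquad\mathrm E^*V_1=\|\varepsilon\|^2-\mathcal E,\qquad\mathcal E=\|\Pi\varepsilon\|^2-\|\mathbf d\|^2-2\langle\mathbf d,\varepsilon\rangle .
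$$

The entries of $\mathbf d$ are $O(d_n)$. By Lemma 1(a),

$$
\mathrm E|\mathcal E|\le C\{\lambda_1(\ell)+d_n^2+d_n\lambda_1(n)^{1/2}\}\le C\{\lambda_1(\ell)+d_n^2\}.
$$

Finally, $\|\mathbf s\|^2-\theta=O(n^{-\beta})=o(n^{-1/2})$. ∎

**Lemma 3.** *Let $F_r=U_r/\theta-V_r/\sigma^2$, with average $\bar F$. Then $\hat U-\mathrm E^*U_1$ and $\hat V-\mathrm E^*V_1$ are $O_p(K^{-1/2})$. Moreover $\hat\varsigma\xrightarrow{p}\varsigma\ge1$, and for every real $z$,*

$$
\mathrm E^*\exp\{\mathrm iz\sqrt K(\bar F-\mathrm E^*F_1)\}\xrightarrow{p}e^{-z^2\varsigma^2/2}.
$$

*Proof.* Both $\varepsilon_{I_1}$ and $\varepsilon_{J_1}$ have the law of $\varepsilon_0$. Hence $U_1^2$ and $V_1^2$ are uniformly integrable in $n$. The first claim follows by conditioning on the data.

For $1\le a\le4$ put $M_a(y)=\mathrm E(y+\varepsilon_0)^a$, and let $M_0=1$. Expand $Y_j^a$ binomially, and apply the mean ergodic theorem to each power of the noise. The average of $Y_j^a$ over $\mathcal C(i)$ then differs from $M_a(s(i/n))$ by $o(1)$ in $L^{4/a}$. By stationarity and A1, this is uniform in $i$. Given their cell, $I_1$ and $J_1$ are independent. For $a+a'\le4$, Hölder's inequality gives

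$$
\mathrm E^*\big[Y_{I_1}^aY_{J_1}^{a'}\big]\to\int_0^1M_a(s_\infty(u))M_{a'}(s_\infty(u))\,du\quad\text{in }L^1 .
$$

These limits are the moments of $(Y',Y'')$ for the signal $s_\infty$. Thus $\mathrm E^*F_1\xrightarrow{p}0$ and $\mathrm E^*F_1^2\xrightarrow{p}\varsigma^2$. Uniform integrability gives the conditional Lindeberg condition in probability, and the last claim follows.

Let $X_r$ stand for $U_r^2$, $U_rV_r$ or $V_r^2$. Truncation at a level $a>0$ gives

$$
\mathrm E\Big|\frac1K\sum_rX_r-\mathrm E^*X_1\Big|\le\frac a{\sqrt K}+2\,\mathrm E\big[|X_1|\,\mathbb I\{|X_1|>a\}\big].
$$

Letting $n$ and then $a$ grow shows that the left side tends to zero. Since $\hat U-\theta$ and $\hat V-\sigma^2$ are $o_p(1)$, we get $\hat\varsigma\xrightarrow{p}\varsigma$.

The variable in (3) is the sum of a function of $(\upsilon,\varepsilon')$, a function of $(\upsilon,\varepsilon'')$, and $(\theta^{-1}+\sigma^{-2})\varepsilon'\varepsilon''$. The last term is uncorrelated with the others and has variance at least one. ∎

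**Proof of Theorem 1.** By Lemmas 1(a), 2 and 3 and by (6), $\hat U-\theta$ and $\hat V-\sigma^2$ are $O_p(\tau_n^{-1})$. Expanding the logarithms gives $c_0^{-1}(\widehat{\mathrm{SNR}}-\mathrm{SNR})=\bar F+O_p(\tau_n^{-2})$. By Lemma 2,

$$
\frac{\tau_n}{c_0}(\widehat{\mathrm{SNR}}-\mathrm{SNR})=\sqrt{1-\omega_n}\,\sqrt K(\bar F-\mathrm E^*F_1)+\sqrt{\omega_n}\,\mathcal L(0,n)+o_p(1).
$$

A component with $\chi_\nu=0$ has been put in the remainder, using Lemma 1(a). The variable $\mathcal L(0,n)$ depends only on the data and converges in law to $L$ by Lemma 1(d). Conditioning the characteristic function on the data and applying Lemma 3 proves (4), with $s_\infty$ in place of $s$.

If $\omega<1$, the limit has a nondegenerate independent normal component. If $\omega=1$, then $K\lambda(n)\to\infty$. As $K\le n$, this forces $\lambda\ne1/k$, and Lemma 1(e) applies. In both cases the limit law is continuous. ∎

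**Proof of Theorem 2.** For $A\subset\{1,\dots,n\}$, let $\mathbf s_A=(s_0(i/n))_{i\in A}$, and let $\Gamma_A$ be the covariance matrix of $(\varepsilon_i)_{i\in A}$. Put

$$
\mathcal I(A)=\mathbf s_A^\top\Gamma_A^{-1}\mathbf s_A=\sup_{w\ne0}\frac{(w^\top\mathbf s_A)^2}{w^\top\Gamma_Aw}.
$$

By (5), $f$ is bounded away from zero, so $\mathcal I(A)\le C|A|$.

For a second bound, summation by parts gives $|\sum_{j\le n}s_0(j/n)e^{\mathrm ijz}|\le C\min(n,1/|z|)$. Extend $w$ by zero, and apply Parseval's identity and the Cauchy–Schwarz inequality. The substitution $y=2\pi/|z|$ yields

$$
\mathcal I(A)\le C\int_{-\pi}^\pi\frac{\min(n,1/|z|)^2}{f(z)}\,dz\le C\int_2^n\frac{dy}{y\lambda(y)}+Cn^2\int_n^\infty\frac{dy}{y^3\lambda(y)}\le\frac C{\lambda(n)}.
$$

The last step is Karamata's theorem, since $1/\lambda$ is regularly varying with index in $(0,1]$.

Compare the signals $s_0$ and $(1+\delta)s_0$, where $\delta=c'\{N^{-1}+\lambda(n)\}^{1/2}\le1$. Condition on the procedure's own randomness. We may assume that it reads exactly $N$ distinct indices, which form a random set $A$.

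Given the earlier answers, the $m$th index is determined. The $m$th answer then has the Gaussian conditional law it would have if the first $m$ indices had been fixed in advance. Let $v_m$ be its conditional variance, and let $\delta u_m$ be the difference of its conditional means under the two signals. The Cholesky decomposition of $\Gamma_A$ gives $\sum_mu_m^2/v_m=\mathcal I(A)$. By the chain rule, the Kullback–Leibler divergence between the two laws of the answers is

$$
\tfrac12\delta^2\,\mathrm E_{s_0}\mathcal I(A)\le C\delta^2\min\{N,1/\lambda(n)\}\le2Cc'^2 .
$$

For small $c'$, Pinsker's inequality bounds their total variation distance by $\eta$.

The two SNR values differ by $2c_0\log(1+\delta)\ge c_0\delta$. Set $2\Delta=c_0\delta$. The two events that $T$ lies at distance less than $\Delta$ from these values are disjoint, which gives (i). Under $P_{s_0}$, an interval as in (ii) contains both values with probability at least $1-2\alpha-\eta$, which gives (ii). ∎

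The next three lemmas concern Steps 2–5. In them, $k$ is any one of $b,b',b''$.

**Lemma 4.** *For $\nu=1,2$,*

$$
\frac1B\sum_r|\hat A_{\nu,r}(k)-A_\nu(T_r,k)|=o_p\big(\lambda_\nu(k)^{1/2}\big),\qquad\frac1B\sum_r|\hat W_r-W(T_r,b)|=o_p\big(\lambda_1(b)^{1/2}\big).
$$

*Proof.* A local mean at $i$ estimates $s(i/n)$ with mean squared error at most $C\delta_n^2$, where $\delta_n^2=g^{-1}+d_n^2+\lambda_1(\ell)$. By A3, (1) and (6), $\delta_n^2=o(\lambda_1(b))$, and hence $\delta_n^2=o(\lambda_1(k))$.

Write $e_{r,j}=\varepsilon_{T_r+j}+z_r+y_{r,j}$. Here $-z_r$ is the error of the local mean, and $y_{r,j}=s((T_r+j)/n)-s((T_r+1)/n)$. Thus $\mathrm Ez_r^2\le C\delta_n^2$ and $|y_{r,j}|\le Cd_n$. The claim for $\nu=1$ follows.

Next,

$$
\hat W_r-W(T_r,b)=\frac1b\sum_j\{\hat s_j-s(j/b)\}e_{r,j}+\frac1b\sum_js(j/b)(z_r+y_{r,j}).
$$

By the Cauchy–Schwarz inequality its $L^1$ norm is at most $C\delta_n$. No independence between $\hat s_j$ and the block is needed.

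For $\nu=2$,

$$
\hat A_{2,r}(k)-A_2(T_r,k)=2z_rA_1(T_r,k)+\frac2k\sum_jy_{r,j}\varepsilon_{T_r+j}+\frac1k\sum_j(z_r+y_{r,j})^2-(\hat V-\sigma^2).
$$

The first three terms have $L^1$ norm at most

$$
C\{\delta_n\lambda_1(k)^{1/2}+d_n+\delta_n^2\}=o\big(\lambda_1(k)+b^{-1/2}\big).
$$

By Lemmas 2 and 3, $\hat V-\sigma^2=O_p\{K^{-1/2}+\lambda_2(n)^{1/2}+\lambda_1(\ell)\}$. Both bounds are $o(\lambda_2(k)^{1/2})$, by (1), (6) and $b=o(K)$. ∎

**Lemma 5.** *Let $(\Xi_t,\Xi)$ be either $(A_\nu(t,k)/\sqrt{\lambda_\nu(k)},\,Z_\nu(1))$ or $(\mathcal L(t,k),\,L)$. For every Lipschitz function $\varphi$,*

$$
\frac1B\sum_r\varphi(\Xi_{T_r})\xrightarrow{p}\mathrm E\varphi(\Xi).
$$

*Proof.* For each $n$, the sequence $\eta_t=\varphi(\Xi_t)-\mathrm E\varphi(\Xi)$, $t\in\mathbb Z$, is stationary. By Lemma 1(a), $\mathrm E\eta_t^2\le C$. Let $\bar\eta$ be its average over $0\le t\le n-b$. Conditioning on the data gives $\mathrm E(B^{-1}\sum_r\eta_{T_r}-\bar\eta)^2\le C/B$.

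Fix an integer $M$. Replacing each $\eta_t$ by $M^{-1}\sum_{m=0}^{M-1}\eta_{t+mk}$ changes $\bar\eta$ by $O(Mk/n)$ in $L^1$. By stationarity,

$$
\mathrm E|\bar\eta|\le\mathrm E\Big|\frac1M\sum_{m=0}^{M-1}\eta_{mk}\Big|+o(1).
$$

By Lemma 1(d) and the second-moment bound, the right side converges to

$$
\mathrm E\Big|\frac1M\sum_{m=0}^{M-1}\varphi(\Xi^{(m)})-\mathrm E\varphi(\Xi)\Big|,
$$

where $\{\Xi^{(m)}\}$ is a stationary ergodic sequence of copies of $\Xi$. This tends to zero as $M\to\infty$, by the ergodic theorem. ∎

**Lemma 6.** *(a) $\log\hat\lambda/\log n\xrightarrow{p}-p$, and $B^{-1}\sum_r|R_r|\le n^{-p/2+o_p(1)}$.*

*(b) If $x_n$ is bounded, then $\hat\lambda/\lambda(n)$ converges in probability to a positive constant. Moreover, the empirical law of the $R_r/\sqrt{\lambda(n)}$ converges weakly, in probability, to the law of $L$.*

*Proof.* Lemmas 4 and 5, with $\varphi=|\cdot|$, give $\hat m_\nu(k)/\sqrt{\lambda_\nu(k)}\xrightarrow{p}\mu_\nu$, where

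$$
\mu_1=\mathrm E|Z_1(1)|+\sigma\,\mathbb I\{\lambda_1=1/k\},\qquad
\mu_2=\mathrm E|Z_2(1)|+\sigma^2\,\mathbb I\{\lambda_2=1/k\}+\mu_1^2\,\mathbb I\{\lambda_2=\lambda_1^2\}.
$$

These constants are positive by Lemma 1(c), and they are the same for the three values of $k$. Also $\log b'=\frac12\log b+o(1)$ and $\log b''=\frac14\log b+o(1)$. By (1),

$$
D_\nu=-\frac{p_\nu}4\log b+\frac{\kappa_\nu}2\log2+o_p(1),\qquad D'_\nu=-\frac{p_\nu}8\log b+\frac{\kappa_\nu}2\log2+o_p(1).
$$

Substituting in Step 4,

$$
\log\hat\rho_\nu=-\frac{p_\nu}2\log\frac nb+\frac{\kappa_\nu}2\log x_n+o_p(x_n)=\frac12\log\frac{\lambda_\nu(n)}{\lambda_\nu(b)}+o_p(x_n).\tag{7}
$$

Hence $\hat\rho_\nu^2\hat m_\nu(b)^2=\mu_\nu^2\lambda_\nu(n)e^{o_p(x_n)}$. Since $x_n=O(\log n)$, both statements about $\hat\lambda$ follow.

By Lemmas 1(a) and 4, the averages over $r$ of $|\hat W_r|/\sqrt{\lambda_1(b)}$ and $|\hat A_{2,r}(b)|/\sqrt{\lambda_2(b)}$ are $O_p(1)$. Together with (7), this completes (a).

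If $x_n$ is bounded, (7) gives

$$
\frac{R_r}{\sqrt{\lambda(n)}}=\{\chi_1+o_p(1)\}\frac{2\hat W_r}{\theta\sqrt{\lambda_1(b)}}-\{\chi_2+o_p(1)\}\frac{\hat A_{2,r}(b)}{\sigma^2\sqrt{\lambda_2(b)}},
$$

where the $o_p(1)$ terms do not depend on $r$. By Lemma 4,

$$
\frac1B\sum_r\big|R_r/\sqrt{\lambda(n)}-\mathcal L(T_r,b)\big|\xrightarrow{p}0 .
$$

Lemma 5 completes (b). ∎

**Proof of Theorem 3.** Take any sequence of signals in $\mathcal S$. Every subsequence has a further subsequence along which $s\to s_\infty$, $\omega_n\to\omega$, and $x_n$ is either bounded or tends to infinity. It suffices to prove the claims along such a subsequence.

We first show that the empirical law of the $\tau_nR_r$ converges weakly, in probability, to the law of $\sqrt\omega L$. For bounded $x_n$ this is Lemma 6(b). If $x_n\to\infty$, then $\log K=O(\log b)=o(\log n)$. Hence $\tau_n\le\sqrt K=n^{o(1)}$ and $\omega=0$. Lemma 6(a) then gives $B^{-1}\sum_r|\tau_nR_r|\xrightarrow{p}0$, as required.

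Now $y\mapsto\hat{\mathbb Q}(c_0y/\tau_n)$ is the distribution function of this empirical law convolved with $N(0,(1-\omega_n)\hat\varsigma^2)$. Let $\mathbb F$ be the continuous distribution function of the limit in (4). Lemma 3 and Pólya's theorem give

$$
\sup_y|\hat{\mathbb Q}(c_0y/\tau_n)-\mathbb F(y)|\xrightarrow{p}0 .\tag{8}
$$

By the proof of Theorem 1, the distribution function of $\tau_n(\widehat{\mathrm{SNR}}-\mathrm{SNR})/c_0$ also converges uniformly to $\mathbb F$. Bounded convergence proves the first claim.

By (4) and (8), $\hat{\mathbb Q}(\widehat{\mathrm{SNR}}-\mathrm{SNR})$ converges in law to a uniform variable. The interval covers the SNR exactly when this quantity lies in $[\alpha/2,1-\alpha/2]$. This proves the coverage claim. Finally, (8) makes each fixed quantile of $\hat{\mathbb Q}$ of order $O_p(\tau_n^{-1})$. ∎

**Proof of Corollary 1.** Again let $s\to s_\infty$. Lemma 6(a), applied to the first run, gives $\hat p\xrightarrow{p}p$. With probability tending to one, $\hat M$ therefore equals $\lceil2/p\rceil$ or $\lceil2/p\rceil+1$. On this event the first two runs read $O(n^{p/2})=o(1/\lambda(n))$ observations.

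On the same event, the second run can be realized by selecting one of two runs with deterministic budgets. Both have bounded $x_n$, and the limits in Lemma 6(b) are the same for both. The conclusions of Lemma 6(b) therefore hold for the selected run. In particular $\hat K\lambda(n)\xrightarrow{p}a$ for a constant $a>0$, with $a\le1$ if $\lambda=1/k$. This proves the bound on the number of observations read.

Put $K_n=\lfloor a/\lambda(n)\rfloor$, so that eventually $K_n\le n$, and $\hat K/K_n\xrightarrow{p}1$. Generate the third run from an infinite sequence of pairs, independent of the earlier draws. Given the data and the first two runs, sums over the first $\hat K$ and the first $K_n$ pairs differ by $|\hat K-K_n|=o_p(K_n)$ i.i.d. terms.

By Chebyshev's inequality, the conditionally centered sums of $U_r$ and of $V_r$ differ by $o_p(\sqrt{K_n})$. By Markov's inequality, the sums of $U_r^2$, $U_rV_r$ and $V_r^2$ differ by $o_p(K_n)$. Thus $\hat\varsigma\xrightarrow{p}\varsigma$, and (4) holds for the third run with $\tau_n$ computed from $K_n$. The proof of Theorem 3 now applies unchanged, and $\tau_n^{-1}=O(\lambda(n)^{1/2})$. ∎
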